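# Optimal Data Reduction for the k-Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

The storage needed to match the finite-sample error of the two-class k-Nearest Neighbor rule, within a fixed tolerance and for all class densities at once, is determined. For the Euclidean norm in a fixed dimension $d$, with $k$ and $n/k$ large, the attainable reduction factor is of order $k^{1/(d+1)}$, rather than the customary $k$. *First*, the $n$ training samples can be thinned to $O(n/k^{1/(d+1)})$ samples on which a nearest neighbor rule reproduces the original decision with high probability. No smoothness is assumed. A corresponding result holds for several classes with unequal sample sizes, when the a priori probabilities enter through the neighbor counts.

*Second*, every preprocessing scheme needs $\Omega(n/k^{1/(d+1)})$ bits, even if the unlabeled training vectors are supplied free of charge. In that model this order is also sufficient. A scheme with a small enough multiple of this storage has error near $1/2$ on some problem where the k-Nearest Neighbor rule has error near $0$.

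For polyhedral norms the reduction factor is $\sqrt k$, up to powers of $\log k$. For a certain norm in three dimensions it is bounded.

## I. INTRODUCTION

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be training samples and $(X,Y)$ a candidate sample, all independent and identically distributed in $\mathbb R^d\times\{-1,1\}$. The only assumption is that $X$ has a density. Fix a norm and an odd integer $k$. The k-Nearest Neighbor (k-NN) rule assigns to $X$ the majority label among its $k$ nearest training samples. Its probability of error is denoted $R_k$.

The rule stores the whole training set. Patrick and Fischer [1] placed it in a family of rules based on tolerance regions. They observed that some members of the family can be preprocessed, class by class, into about $n/k$ numbers, and they left small sample performance open. These two matters lead to one question: *how much data reduction is possible if the small sample performance of the k-NN rule is to be kept, whatever the underlying densities?*

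Later work supports the figure $n/k$. It is the usual count of the effective parameters of the rule [2]. Xue and Kpotufe [3] and Györfi and Weiss [4] showed that $O(n/k)$ prototypes attain the convergence rates of the k-NN rule under smoothness and related conditions. Kerem and Weiss [5] obtained further compression under a geometric margin condition, and Gong, Choi and Dwivedi [6] treated kernel regression under smoothness. Condensation in the sense of Hart [7–9] concerns the 1-NN rule. Har-Peled and Kumar [10] approximate the distance to the $k$-th neighbor in space close to $n/k$, but an approximate distance does not determine the vote.

To include every method of preprocessing, we use the following definition. A *$b$-bit rule* maps the training set to one of $2^b$ messages. It then classifies the candidate from the message and the unlabeled vectors $X_1,\ldots,X_n$. Both stages may use common random numbers independent of the data. Let $b_\varepsilon(n,k)$ be the least $b$ for which some $b$-bit rule has error at most $R_k+\varepsilon$ for every distribution in which $X$ has a density.

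Call a norm *regular* if it is strictly convex, is differentiable away from the origin, and any $m$ of its closed balls divide $\mathbb R^d$ into $O(m^d)$ classes according to membership. All quadratic norms and all $\ell_p$ norms with $1<p<\infty$ are regular.¹ Call a norm *polyhedral* if $\|y\|=\max_{j\le f}|l_j(y)|$ for linear functions $l_1,\ldots,l_f$.

**THEOREM 1.** *Let $0<\varepsilon<1/2$. There are positive constants $c,C$, depending only on $\varepsilon$ and the normed space, such that the following hold for odd $k\ge C$ and $n\ge Ck$.*

(a) *For a regular norm on $\mathbb R^d$,*

$$c\,\frac{n}{k^{1/(d+1)}}\le b_\varepsilon(n,k)\le C\,\frac{n}{k^{1/(d+1)}}.$$

(b) *For every norm, $b_\varepsilon(n,k)\ge cn/\sqrt k$. For a polyhedral norm, $b_\varepsilon(n,k)\le Cn(\log k)^{f+1}/\sqrt k$.*

(c) *For one particular norm on $\mathbb R^3$, $cn\le b_\varepsilon(n,k)\le n$.*

Free access to the unlabeled vectors strengthens the lower bounds. The rule attaining (a) needs that access only to name the samples it retains. There are $O(n/k^{1/(d+1)})$ of them, and the others can be discarded.

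The exponent in (a) comes from geometric discrepancy theory [11–13]. The approximation theorems of that theory do not directly give the upper bound when $k\ll n$, because a ball holding $k$ samples must be counted with an error small compared with $\sqrt k$. At this accuracy random sampling gives no useful reduction. The relative approximations of Har-Peled and Sharir [14], applied to discs in the plane, have size $O(nk^{-1/4}\log n)$, and their bounds in higher dimensions restrict the parameters; see also [15]. Those results control every ball. We control only the ball of a typical candidate, and show that this problem splits into pieces of size $O(k)$.

Discrepancy and harmonic analysis have been used before to bound the size of data structures that answer numerical queries [16, 17]. The lower bound here applies to a rule that need reproduce neither the counts nor the decisions of the k-NN rule, but only its error probability.

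Known tools are reviewed in the next section. Section III estimates counts from a reduced training set, and Section IV gives the resulting decision rules. The lower bounds are proved in Sections V and VI.

¹ The bound on the number of classes holds for every family of subsets of $\mathbb R^d$ definable in an o-minimal structure [18]. The $\ell_p$ balls form such a family in the real exponential field.

## II. HALVING THEOREMS AND PROBABILITY BOUNDS

The facts in this section are known. Throughout, $B(x,r)$ is a closed ball of the given norm, and $|\cdot|$ denotes Euclidean length or cardinality. Unless stated otherwise, $C$ depends only on the normed space and may change from line to line.

**Fact 1** (Chazelle and Welzl [19]; see [13], Section 5.4). Let $d>1$. Suppose that any $m$ members of a family of sets divide a ground set of even size $s$ into at most $Am^d$ membership classes. Then the points can be paired so that each member of the family separates at most $C(A,d)s^{1-1/d}$ pairs. For intervals on the line the same bound holds with $d=1$, by pairing consecutive points.

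**Fact 2** (Nikolov [20], in a weakened form). Any $s\ge2$ points of $\mathbb R^f$ can be two-colored so that, in every axis-parallel box, the numbers of points of the two colors differ by at most $C(f)(\log s)^f$.

**Fact 3.** By Stirling's formula, a binomial variable with $m$ trials equals $j$ with probability at most $\min(j,m-j)^{-1/2}$, for $0<j<m$ and any success probability.

In the next two facts $\sigma$ is uniform on $[-1,1]^N$.

**Fact 4** (Ball's cube slicing theorem [21]). For $A\in\mathbb R^N\setminus\{0\}$ and $y>0$, we have $P[|\sigma\cdot A|\le y]\le\sqrt2\,y/|A|$.

**Fact 5.** If $G_1,\ldots,G_m$ are odd functions with Lipschitz constant $\Lambda$, then

$$E\max_j|G_j(\sigma)|\le\Lambda\sqrt{2\log(2m)}.$$

This follows from Gaussian concentration and the usual maximal inequality [22], since $\sigma$ is a 1-Lipschitz image of a standard Gaussian vector.

## III. ESTIMATION

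In this section $Z$ is a fixed finite set of points, later the training vectors of one class. Let $s\ge3$ be an integer and $w\le s$ a power of two. We construct $Z'\subset Z$ and estimate $|Z\cap B|$ by $w|Z'\cap B|$. The error is

$$\Delta(B)=w|Z'\cap B|-|Z\cap B|.$$

Whenever the construction allows several choices, the first in a fixed enumeration is taken.

*Grouping.* Consider the half-open dyadic cubes of all sizes. As long as some cube contains at least $s$ unassigned points, choose such a cube that is minimal under inclusion, and make its unassigned points a group. By minimality the group has fewer than $2^ds$ points.

When this process stops, each orthant contains fewer than $s$ unassigned points. Together these points form one last group. There are thus at most $|Z|/s+1$ groups, each of size less than $2^ds$.

This is a dyadic form of the quorum clustering used in [10]. An individual ball may meet many groups. The next lemma, which uses Stone's cone argument [23], shows that a typical nearest neighbor ball does not.

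**LEMMA 1.** *Let $\mu$ be any probability measure. Let $\rho:\mathbb R^d\to(0,\infty]$ be measurable, with $\mu(B(x,\rho(x)))\le p$ for all $x$. If $g(x)$ is the number of groups having a point in $B(x,\rho(x))$, then*

$$\int g\,d\mu\le C\left(1+\frac{p|Z|}{s}\right).\tag{1}$$

*Proof.* The claim is trivial for $p\ge1$, so assume $p<1$. Then $\rho$ is finite. Disregard the last group. Call a group *large* for $x$ if its cube has diameter greater than $\rho(x)$, and *small* otherwise.

Take the smallest size of dyadic cube whose diameter exceeds $\rho(x)$. At most $C$ cubes $J$ of that size meet $B(x,\rho(x))$. If a large group has a point in $J$, its own cube contains $J$. The first group whose cube contains $J$ takes all the unassigned points of $J$. Hence at most one large group has a point in $J$, and at most $C$ large groups are counted in $g(x)$.

Now fix a group and one of its points $a$, and let $h$ be the diameter of its cube. Every $x$ for which this group is small and counted lies in

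$$A=\{x:\rho(x)\ge h,\ \|x-a\|\le\rho(x)+h\}.$$

It suffices to prove $\mu(A)\le Cp$.

Cover $B(a,2h)$ by $C$ Borel sets of diameter at most $h$. If one of them contains a point $x\in A$, it lies in $B(x,\rho(x))$ and has mass at most $p$.

Next cover the unit sphere by $C$ Borel sets of diameter at most $1/2$, and form the corresponding cones with apex $a$. Let $A'$ be the part of $A\setminus B(a,2h)$ in one cone. Suppose $x,y\in A'$ and $r=\|y-a\|\le R=\|x-a\|$. Then

$$\|x-y\|\le(R-r)+r/2\le R-h\le\rho(x).$$

So $A'\cap B(a,\|x-a\|)$ has mass at most $p$ for each $x\in A'$. By continuity from below, $\mu(A')\le p$. ∎

*Halving.* Each group is now halved $\log_2w$ times, following the method of [11].

For a regular norm, first add fewer than $w$ dummy points to each group, so that its size is a multiple of $w$. Dummy points belong to no ball. Give every point an independent *priority*, uniform on $[0,1]$. In each round, pair the current points of each group by Fact 1, without looking at their priorities, and keep from each pair the point with the smaller priority. Let $Z'$ consist of the surviving real points. The number of survivors, dummies included, is at most

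$$|Z|/w+|Z|/s+1\le2|Z|/w+1.\tag{2}$$

For a polyhedral norm, balls are inverse images of boxes under the injective map $(l_1,\ldots,l_f)$. In each round, color the current points of each group by Fact 2 and keep the smaller color class. Then $|Z'|\le|Z|/w$.

Define

$$\alpha(s,w)=\begin{cases}(w^{d+1}/s)^{1/(2d)}&\text{for a regular norm},\\ w(\log s)^f/\sqrt s&\text{for a polyhedral norm}.\end{cases}\tag{3}$$

In both cases $\alpha(s,w)\ge s^{-1/2}$.

**LEMMA 2.** *Let the norm be regular or polyhedral. If a fixed ball $B$ contains points of $g$ groups, then*

$$E|\Delta(B)|\le Cg\,\alpha(s,w)\sqrt s.\tag{4}$$

*Proof.* Give weight $2^j$ to the points that survive $j$ rounds. Groups with no point in $B$ contribute no error.

Let the norm be regular. After $j$ rounds, each survivor has the least priority in a block of $2^j$ points, and these blocks are disjoint. The event that the first $j$ rounds have a specified history depends only on the relative orders of priorities within the blocks of that history. Consequently:

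(∗) Given the history, the unordered sets of priorities in the blocks are independent uniform samples of size $2^j$.

The outcomes of the pairs in the next round are therefore conditionally independent and fair. In round $j$, a pair separated by $B$ changes the weighted count by $\pm2^{j-1}$, and any other pair leaves it unchanged. The weighted count is a martingale, and Fact 1 gives

$$E\Delta(B)^2\le Cg\sum_{j=1}^{\log_2w}4^j(s/2^j)^{1-1/d}\le Cg\,w^{1+1/d}s^{1-1/d}=Cg\,\alpha(s,w)^2s.$$

Since $\sqrt g\le g$, this proves (4).

For a polyhedral norm, round $j$ changes the weighted count in each group by at most $C2^j(\log s)^f$. Summing over rounds and groups gives (4). ∎

## IV. DECISION RULES AND IMPLEMENTATION

Let $r_i(x;v)$ be the distance from $x$ to its $v$-th nearest training sample of class $i$, taken to be infinite if that class has fewer than $v$ samples. We consider the rule

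$$\text{choose the class } i \text{ for which } r_i(X;v_i)\text{ is least}.\tag{5}$$

Reduce class $i$ as in Section III with a factor $w_i$, and let $r_i'$ denote distances to the retained samples. The reduced rule is

$$\text{choose the class } i \text{ for which } r_i'(X;\lceil v_i/w_i\rceil)\text{ is least}.\tag{6}$$

Ties are broken arbitrarily. Each class is preprocessed without reference to the samples of the others.

Let $N_i(B)$ be the number of class $i$ samples in $B$, and let $\Delta_i(B)$ be the error of its estimate. Suppose that some ball $B$ centered at $X$, some class $I$ and some nonnegative integers $t_i$ satisfy

$$N_I(B)\ge v_I+t_I,\qquad N_i(B)<v_i-t_i\ \ (i\ne I),\qquad|\Delta_i(B)|\le t_i\ \ (\text{all } i).\tag{7}$$

Then both (5) and (6) choose $I$, because under either rule $I$ is the only class that reaches its required count inside $B$.

*Case 1.* For two classes and $v_1=v_2=v$, rule (5) is the k-NN rule with $k=2v-1$. If $w_1=w_2=w$, rule (6) is the $k'$-NN rule on the retained samples, with $k'=2\lceil v/w\rceil-1$, provided at least $k'$ samples are retained.

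**THEOREM 2.** *In the setting of Section I, let the norm be regular or polyhedral, and let $3\le k\le n$. Reduce each class with $s=k$ and a power of two $w\le k$. Then at most $2n/w+2$ samples are retained, and rule (6) differs from the k-NN rule at the candidate with probability at most $C\alpha(k,w)^{1/2}$.*

*Proof.* Write $\alpha=\alpha(k,w)$. We may assume $\alpha\le1/64$. Put $t=\lceil\sqrt{\alpha k}\rceil$, so that $t\le2\sqrt{\alpha k}\le k/4$. Let $B$ be the smallest ball about $X$ containing $k$ training samples.

Condition on $X$ and, if $n>k$, on the distance to the $(k+1)$-th neighbor. The $k$ nearer samples are then independent and identically distributed, so $N_1(B)$ is binomial with $k$ trials. By Fact 3,

$$P[|N_1(B)-k/2|\le t]\le Ct/\sqrt k\le C\sqrt\alpha.$$

Outside this event the first two conditions of (7) hold with $t_1=t_2=t$.

Let $\mu$ be the law of $X$ and put $p=\min(1,2k/n)$. Let $\rho(x)$ be the least radius with $\mu(B(x,\rho(x)))=p$, taking $\rho=\infty$ if $p=1$. By Chebyshev's inequality, $B\subset B(X,\rho(X))$ except with probability $2/k$.

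The candidate is independent of the training set. Hence, by Lemma 1, the ball $B(X,\rho(X))$ meets on average at most $C$ groups of either class. The ball $B$ is independent of the priorities, so Lemma 2 and Markov's inequality give

$$P[|\Delta_i(B)|>t]\le2/k+C\alpha\sqrt k/t\le C\sqrt\alpha.$$

Thus (7) holds except with probability $C\sqrt\alpha$. The number of retained samples is bounded by (2). ∎

In particular, for a regular norm and $w=o(k^{1/(d+1)})$, the probability of any change of decision tends to zero uniformly in $n$ and in the densities.

*Case 2.* Now let there be $M\ge2$ classes, whose distributions $\mu_i$ have densities. Class $i$ has a priori probability $P_i$ and its own independent training sample of fixed size $n_i$. The candidate has distribution $\sum_iP_i\mu_i$.

The generalized rule of [1, Eq. (10)] maximizes $P_iv_i/[(n_i+1)\Phi_i]$. With a common norm, $\Phi_i$ is the volume of $B(X,r_i(X;v_i))$. If the $v_i$ are chosen to make the numbers $P_iv_i/(n_i+1)$ equal, this rule is (5). The next theorem covers that choice, however unequal the sample sizes.

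**THEOREM 3.** *Let the norm be regular or polyhedral. Suppose that $3\le v_i\le n_i/2$ and that the numbers $P_iv_i/n_i$ are within a factor $2$ of one another. Reduce class $i$ with $s=v_i$ and a power of two $w_i\le v_i$, so that it retains at most $2n_i/w_i+1$ samples. Then (5) and (6) differ with probability at most*

$$CM\max_i\alpha(v_i,w_i)^{1/2}.$$

*Proof.* Let $\alpha=\max_i\alpha(v_i,w_i)$ and assume $\alpha\le1/64$. Put $t_i=\lceil\sqrt{\alpha v_i}\rceil\le v_i/4$ and $r_i=r_i(X;v_i+t_i)$. Let $I$ minimize $r_i$, and let $B=B(X,r_I)$. The first condition of (7) holds.

Fix $i$. Given $X$ and the samples of the other classes, the number of class $i$ samples in $B(X,\min_{j\ne i}r_j)$ is binomial with $n_i$ trials. By Fact 3 it lies in $[v_i-t_i,v_i+t_i]$ with probability at most $C\sqrt\alpha$. When $i\ne I$, this number is $N_i(B)$, which is almost surely at most $v_i+t_i$. So the second condition of (7) fails with probability at most $CM\sqrt\alpha$.

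Define $\rho_j(x)$ as in the preceding proof, using $\mu_j$ and $p_j=2v_j/n_j$. If the candidate comes from class $j$, then $B\subset B(X,r_j)\subset B(X,\rho_j(X))$ except with probability $8/v_j\le8\alpha^2$. By Lemma 1, the number of groups of class $i$ met by the last of these balls has mean at most

$$C\sum_jP_j\left(1+\frac{2v_j}{n_j}\,\frac{n_i}{v_i}\right)\le C(1+4MP_i).$$

These bounds sum to $5CM$. By Lemma 2 and Markov's inequality, the third condition of (7) also fails with probability at most $CM\sqrt\alpha$. ∎

*Proof of the upper bounds in Theorem 1.* In (c), the message lists all the labels. In (a) and (b), take the largest $w$ for which the probability bound of Theorem 2 is at most $\varepsilon/2$. For large $k$, this $w$ is of order $k^{1/(d+1)}$ in (a) and $\sqrt k/(\log k)^f$ in (b).

In (b), the message names the retained samples and their labels. There are at most $(2ew)^{n/w}$ possibilities, which gives the stated bound.

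In (a), the priorities save a logarithm. Include them in the common random numbers, and name each retained sample by the rank of its priority among the $n$ training samples. Let $m\le m_0=2n/w+2$ be the number of final blocks in the two classes together.

By (∗), the rank of a survivor among all $mw$ priorities has conditional mean $(mw+1)/(w+1)\le m$. Deleting the dummies cannot increase a rank. Hence the ranks to be transmitted have sum at most $S=2m_0^2/\varepsilon$, except with probability $\varepsilon/2$. In the exceptional case an arbitrary message is sent.

For any $\lambda>0$, the number of two-labeled sets of positive integers with sum at most $S$ is at most

$$e^{\lambda S}\prod_{j\ge1}(1+2e^{-\lambda j})\le e^{\lambda S+2/\lambda}.$$

Taking $\lambda=\sqrt{2/S}$ shows that $O(m_0/\sqrt\varepsilon)$ bits suffice. ∎

## V. THEORETICAL PERFORMANCE WITH LESS STORAGE

The objective is now to show that, below the stated storage, almost all the advantage of the k-NN rule over guessing can be lost.

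**THEOREM 4.** *Let $0<\delta<1/4$. Take $\kappa=1/(d+1)$ if the norm is strictly convex and differentiable away from the origin, $\kappa=1/2$ for an arbitrary norm, or $\kappa=0$ for the norm of Appendix II. There are $c,C>0$, depending only on $\delta$ and $d$, with the following property.*

*For odd $k\ge C$ and $n\ge Ck$ there is a family of distributions, with equal class probabilities and a common density of $X$, such that for every $b$-bit rule with $b\le cnk^{-\kappa}$, some member of the family gives*

$$R_k\le\delta\qquad\text{and}\qquad\text{error of the } b\text{-bit rule}\ \ge\ \tfrac12-\delta.\tag{8}$$

The lower bounds of Theorem 1 follow by taking $2\delta<1/2-\varepsilon$.

In the construction, candidates lie in small clusters, each holding slightly fewer than $k$ samples whose labels cancel on average. The vote is decided by a few distant samples. Which of these take part depends on the position of the candidate within its cluster.

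We isolate the properties needed. A *design* with parameters $(N,\beta,K)$ consists of two probability spaces, with points $q$ and $z$; sets $H_q$ of points $z$, jointly measurable in $(q,z)$; and functions $\eta_1(z),\ldots,\eta_N(z)$ of mean zero with $\sum_j|\eta_j|\le1$. Put

$$A_j(q)=\int_{H_q}\eta_j\,dz,\qquad F_\sigma(q)=\sum_j\sigma_jA_j(q).$$

The following conditions are required.

(D1) For each $\sigma\in\mathbb R^N$, the distribution of $F_\sigma(q)$ is symmetric about zero.

(D2) For each $q$, $\sum_jA_j(q)^2\ge\beta^2$.

(D3) For each $\sigma\in\mathbb R^N$, $\int F_\sigma^2\,dq\le K\beta^2|\sigma|^2/N$.

(D4) For small $h>0$ there are measurable maps $x_h(q)$, $y_h(z)$ and a point $e_h$ in the normed space, with $\|x_h\|\le1/4$, $\|y_h\|\le2$ and $1\le\|e_h\|\le2$. For almost every $(q,z)$ and all sufficiently small $h$, depending on $(q,z)$, the difference

$$\|y_h(z)-x_h(q)\|-\|e_h-x_h(q)\|\tag{9}$$

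is negative if $z\in H_q$ and positive otherwise.

**LEMMA 3.** *Let $\gamma=\delta/20$, let $k\ge2\gamma^{-3}$ be odd, and let $n\ge k/\gamma$. Suppose there is a design with*

$$\beta\ge2\gamma^{-5/2}k^{-1/2}.\tag{10}$$

*Then there is a family as in Theorem 4 in which (8) is attained for every $b$-bit rule with $b+1\le\gamma^4Nn/(4Kk)$.*

*Proof.* The proof has three parts.

PART 1. *The distributions.* Choose $T=\lfloor n/((1+2\gamma)k)\rfloor\ge n/(2k)$ sites at mutual distances at least $10$. Attach to site $l$ a vector $\sigma^l\in[-1,1]^N$. Each site produces three kinds of observation, with $q$ and $z$ drawn from their probability spaces.

| Kind | Probability | Position relative to the site | Mean of the label |
|---|---|---|---|
| inner | $(1-2\gamma)k/n$ | $x_h(q)$ | $\operatorname{sgn}F_{\sigma^l}(q)$ |
| outer | $\gamma k/n$ | $y_h(z)$ | $\sum_j\sigma^l_j\eta_j(z)$ |
| neutral | $1/T-(1-\gamma)k/n$ | $e_h$ | $0$ |

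Here $\operatorname{sgn}0=0$. Add to every position an independent perturbation, uniform in a ball of radius $h'$. Then $X$ has a density which does not depend on $\sigma=(\sigma^1,\ldots,\sigma^T)$, and $EY=0$. The total probability of an inner observation is at least $(1-2\gamma)(1-3\gamma)\ge1-5\gamma$.

Consider an inner candidate with parameter $q$ at site $l$. Call a training sample a *voter* if it belongs to that site and is either inner, or outer with $z\in H_q$. By (D4) and bounded convergence we can fix $h$, and then $h'$, so that the following holds with probability at least $1-\gamma$: the voters are nearer to the candidate than all neutral samples of the site, and those are nearer than all remaining samples. This choice does not depend on $\sigma$.

PART 2. *The k-NN rule.* The expected number of voters is at most $(1-\gamma)k$. The expected number of inner and neutral samples at the site is at least $(1+\gamma)k$. By Chebyshev's inequality, the first number is less than $k$ and the second exceeds $k$, except with probability $2/(\gamma^2k)\le\gamma$.

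So, except with probability $2\gamma$, the vote equals $V_1+V_2$. Here $V_1$ is the sum of the labels of all voters, and $V_2$ is the sum of the labels of the neutral samples among the $k$ nearest neighbors.

Given the candidate, $V_1$ is a sum of $n$ independent terms and has variance at most $k$. By (D1) the inner samples contribute nothing to its mean, which is therefore $\gamma kF_{\sigma^l}(q)$. Neutral labels are independent fair signs, so $EV_2^2\le k$.

If $|F_{\sigma^l}(q)|>\gamma\beta$, then (10) gives $|EV_1|>2\sqrt{k/\gamma}$. By Chebyshev's inequality, $V_1+V_2$ then has the sign of $F_{\sigma^l}(q)$ except with probability $2\gamma$. That sign is the label of the candidate. Hence

$$R_k\le9\gamma+S(\sigma),\qquad S(\sigma)=\frac1T\sum_l\int1\{|F_{\sigma^l}(q)|\le\gamma\beta\}\,dq.\tag{11}$$

From now on let $\sigma$ be uniform on $[-1,1]^{NT}$. By (D2) and Fact 4, $ES(\sigma)\le2\gamma$.

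PART 3. *A $b$-bit rule.* Condition on the unlabeled training vectors and the common random numbers. These are independent of $\sigma$. Each message $m$ now determines a classifier. Let $\phi_m(l,q)\in[-1,1]$ be its output at an inner observation with parameters $(l,q)$, averaged over the perturbation. Put

$$D=\max_m\left|\frac1T\sum_l\int\phi_m(l,q)\operatorname{sgn}F_{\sigma^l}(q)\,dq\right|.$$

Whichever message is sent, the error is at least

$$(1-5\gamma)(1-D)/2\ \ge\ \tfrac12-3\gamma-D.\tag{12}$$

Let $\operatorname{cl}(y)=\max(-1,\min(1,y))$, and define

$$G_m(\sigma)=\frac1T\sum_l\int\phi_m(l,q)\operatorname{cl}\left(\frac{F_{\sigma^l}(q)}{\gamma\beta}\right)dq.$$

Then $D\le S(\sigma)+\max_m|G_m(\sigma)|$. Each $G_m$ is odd. By (D3) and the Cauchy–Schwarz inequality,

$$|G_m(\sigma)-G_m(\tilde\sigma)|\le\frac1{\gamma T}\sqrt{\frac KN}\sum_l|\sigma^l-\tilde\sigma^l|\le\frac1\gamma\sqrt{\frac K{NT}}\,|\sigma-\tilde\sigma|.$$

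Fact 5 now gives

$$E\max_m|G_m|\le\frac1\gamma\sqrt{\frac{2K(b+1)}{NT}}\le\gamma.$$

Thus $ED\le3\gamma$.

The two nonnegative functions $9\gamma+S(\sigma)$ and $3\gamma+E[D\mid\sigma]$ have total mean at most $17\gamma<\delta$. For some $\sigma$ both are at most $\delta$. With (11) and (12), this proves (8). ∎

## VI. EXAMPLES

Three designs complete the proof of Theorem 4.

*Example 1. A strictly convex, differentiable norm.* Let $z=(u,t)$ be uniform on $[0,1)^{d-1}\times[-5,5]$. Let $q$ be uniform on $Q\cup(-Q)$, where $Q=[0,1/d]^{d-1}\times[2,3]$. Put

$$\theta(u)=(u,1),\qquad H_q=\{(u,t):t<q\cdot\theta(u)\}.$$

Fix a smooth function $\chi$, supported in $(-3,3)$, whose $d$-th derivative equals $1$ on $[-2,2]$. For an integer $\xi\ge3$, divide $[0,1)^{d-1}$ into cubes $J$ of side $1/\xi$. For each $J$ and each $j=2\xi,\ldots,4\xi$, define

$$\psi_{J,j}(u,t)=\frac{c_0}{\xi}\,1_J(u)\,\chi^{(d)}(\xi t-j),\qquad\eta_{J,j}(u,t)=\frac{\partial}{\partial t}\bigl[\psi_{J,j}(u,t)-\psi_{J,j}(u,-t)\bigr],$$

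where $c_0=1/(6\sup|\chi^{(d+1)}|)$. There are $N=\xi^{d-1}(2\xi+1)$ indices. Each $\psi_{J,j}$ vanishes outside $1<t<5$, and at most six of their supports overlap within one cube $J$. So the $\eta_{J,j}$ have mean zero and $\sum|\eta_{J,j}|\le1$.

Integration in $t$ gives

$$A_{J,j}(q)=\frac1{10}\int\bigl[\psi_{J,j}(u,q\cdot\theta(u))-\psi_{J,j}(u,-q\cdot\theta(u))\bigr]\,du.\tag{13}$$

This is odd in $q$, which proves (D1).

For $q\in Q$ we have $2\le q\cdot\theta(u)<4$, so the second term in (13) vanishes. On each cube $J$ the function $\xi q\cdot\theta(u)$ varies by less than $1$. If $j$ is the integer part of its infimum on $J$, then $A_{J,j}(q)=c_0\xi^{-d}/10$. Summing the squares over the $\xi^{d-1}$ cubes proves (D2) with

$$\beta=(c_0/10)\,\xi^{-(d+1)/2}.$$

Condition (D3), with $K$ depending only on $d$, is proved in Appendix I.

For (D4), let $\nu(y)$ be the gradient of the norm at $y$. It maps the unit sphere homeomorphically onto the dual unit sphere. Fix a unit vector $e$. The directions pointing from $\nu(e)$ into the interior of the dual ball form a nonempty open convex cone. Choose an invertible matrix $W$ whose columns lie in this cone. Then $W\theta(u)$ lies in it as well.

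The ray from $\nu(e)$ in the direction $W\theta(u)$ leaves the dual ball at a unique point. Hence there are a unit vector $y(u)$ and a number $\lambda(u)>0$, both continuous on $[0,1]^{d-1}$, with

$$\nu(y(u))=\nu(e)+\lambda(u)W\theta(u).$$

Put

$$x_h(q)=h(W^{\mathsf T})^{-1}q,\qquad y_h(u,t)=(1+h\lambda(u)t)\,y(u),\qquad e_h=e.$$

Since $\nu(y)\cdot y=1$ for unit vectors $y$, the difference (9) equals

$$h\lambda(u)\,[t-q\cdot\theta(u)]+o(h).$$

This proves (D4).

For large $k$, the largest $\xi$ allowed by (10) is of order $k^{1/(d+1)}$. So $N$ is of order $k^{d/(d+1)}$.

*Example 2. An arbitrary norm.* Take the design of Example 1 with $d=1$, so that $z=t$, $H_q=\{t<q\}$, and $N$ is of order $\sqrt k$. For any unit vector $e$ of the given space, put $x_h(q)=hqe$, $y_h(t)=(1+2ht)e$ and $e_h=-e$. For small $h$ the difference (9) is $2h(t-q)$, which proves (D4).

*Example 3. A norm allowing only bounded reduction.* Let $q$ be uniform on $\{-1,1\}^N$ and $z$ uniform on $\{1,\ldots,N\}\times\{-1,1\}$. Put $H_q=\{(j,q_j):j\le N\}$. Let $\eta_j(j,\pm1)=\pm1$, with $\eta_j=0$ elsewhere.

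Then $A_j(q)=q_j/(2N)$, and (D1)–(D3) hold with $\beta=1/(2\sqrt N)$ and $K=1$. Condition (10) allows $N=\lfloor\gamma^5k/16\rfloor$. Appendix II gives one norm on $\mathbb R^3$ for which (D4) holds for every $N$.

In each example $Nn/k$ is of order $nk^{-\kappa}$, and it is large when $n/k$ is large. Theorem 4 follows from Lemma 3, and the proof of Theorem 1 is complete. ∎

Theorem 4 also applies to rules with real parameters.

**COROLLARY.** *Under the conditions of Theorem 4, with $c$ and $C$ adjusted, suppose that a rule always selects its classifier from a fixed class of Vapnik–Chervonenkis dimension $V\le cnk^{-\kappa}$. Then, for some distribution with a density, $R_k\le\delta$ while the error of the rule is at least $1/2-2\delta$.*

*Proof.* Let $\mu$ be the common law of $X$ in Theorem 4. By Haussler's bound [24], there is a set of at most $e(V+1)(2e/\delta)^V$ classifiers such that every classifier in the class differs from one of them on a set of $\mu$-measure at most $\delta$. Replace the selected classifier by such an approximation. This gives a rule with $O(V+1)$ bits, and it changes the error by at most $\delta$ on every member of the family. Now apply Theorem 4. ∎

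A rule determined by a set of at most $m$ training vectors, each with an assigned label, needs at most $\lceil m\log_2(2en/m)\rceil$ bits. For a regular norm, such a rule therefore needs $m=\Omega(nk^{-1/(d+1)}/\log k)$ to match the k-NN rule within a fixed $\varepsilon<1/2$. Thus the number of samples retained by Theorem 2 is optimal within a factor $O(\log k)$, and $O(n/k)$ such prototypes do not suffice for large $k$.

Similarly, a preprocessed rule of [1] with $O(n/k)$ boundaries, each a coordinate of a training vector, is described by $O((n/k)\log n)$ bits. For a regular norm it is subject to (8) once $k^{d/(d+1)}$ is large compared with $\log n$ and $n/k$ is large.

## CONCLUSIONS

For a regular norm in fixed dimension, and a fixed tolerance in error probability, the distribution-free storage requirement of the k-NN rule is of order $n/k^{1/(d+1)}$ when $k$ and $n/k$ are large. It is attained by a nearest neighbor rule on a subset chosen separately within each class.

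The shape of the neighborhoods matters. In the plane, with $k$ of order $\sqrt n$, the customary count $n/k$ is $n^{1/2}$. The true requirement is $n^{5/6}$ for circular neighborhoods and, up to logarithms, $n^{3/4}$ for square ones.

The distributions of Theorem 4 depend on $n$ and $k$, so there is no conflict with the rates known under smoothness. We have not determined the dependence of the constants on $\varepsilon$ and $d$, or the exact logarithmic factor for polyhedral norms. Theorem 3 does not cover the rules of [1] with unequal volume weights, class-dependent metrics or a general loss matrix.

## APPENDIX I

We verify (D3) for Example 1 by the Fourier transform, as is usual in discrepancy lower bounds ([13], Chapter 7). Put

$$\zeta(u,t)=\sum_{J,j}\sigma_{J,j}1_J(u)\chi(\xi t-j),\qquad\Psi=\sum_{J,j}\sigma_{J,j}\psi_{J,j}=c_0\xi^{-d-1}\partial_t^d\zeta.$$

The terms of $\zeta$ have supports of volume $O(\xi^{-d})$, with overlap at most six almost everywhere. Hence, with constants depending only on $d$,

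$$\|\zeta\|_{L^2}^2+\|\xi^{-d}\partial_t^d\zeta\|_{L^2}^2\le C\xi^{-d}|\sigma|^2.\tag{14}$$

For $(a,y)\in\mathbb R^{d-1}\times\mathbb R$, let

$$R(a,y)=\int\Psi(u,a\cdot u+y)\,du.$$

By (13), $F_\sigma=R/10$ on $Q$. The Fourier transform of $R$ in $y$, at frequency $\tau$, is $\hat\Psi(-\tau a,\tau)$. Plancherel's theorem and the substitution $\omega=-\tau a$ give

$$\iint R^2\,da\,dy=\frac1{2\pi}\iint|\hat\Psi(\omega,\tau)|^2|\tau|^{1-d}\,d\omega\,d\tau=\frac{c_0^2}{2\pi}\,\xi^{-d-1}\iint\left|\frac\tau\xi\right|^{d+1}|\hat\zeta(\omega,\tau)|^2\,d\omega\,d\tau.$$

For $d=1$ the variables $u,a,\omega$ are absent and the same formula holds.

Since $|\tau/\xi|^{d+1}\le1+|\tau/\xi|^{2d}$, (14) bounds the right side by $C\xi^{-2d-1}|\sigma|^2$. Finally, $F_\sigma$ is odd, the volume of $Q$ depends only on $d$, and $N\le3\xi^d$. Therefore

$$\int F_\sigma^2\,dq\le C\xi^{-2d-1}|\sigma|^2\le K\beta^2|\sigma|^2/N.$$

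## APPENDIX II

We construct the norm for Example 3. The device of writing a paraboloid as the sum of two parabolas is taken from Naszódi and Taschuk [25]. Let

$$\mathcal L=\{(s,t,r):|r|\le1-s^2-t^2\},\qquad\Pi(s,t)=(s,t,1-s^2-t^2).$$

The body $\mathcal L$ is convex and symmetric. Each $\Pi(s,t)$ with $s^2+t^2<1$ is one of its extreme points.

For each $N$, choose distinct numbers in $(2^{-N-4},2^{-N-3})$: a number $s_q$ for each $q$, a number $t_z$ for each $z$, and one further number $t_*$. Let $\mathcal E$ consist of the unit circle in the plane $r=0$, the point $\Pi(0,0)$, and, for every $N$ and $q$, the points

$$\Pi(s_q,t_*)\qquad\text{and}\qquad\Pi(s_q,t_z),\quad z\in H_q.$$

The set $\mathcal E$ is compact. The convex hull of $\mathcal E\cup(-\mathcal E)$ is the unit ball of a norm, and it is contained in $\mathcal L$. Points of $\mathcal E$ have norm $1$. If $z\notin H_q$, then $\Pi(s_q,t_z)$ is an extreme point of $\mathcal L$ outside $\mathcal E\cup(-\mathcal E)$, so its norm exceeds $1$.

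Put

$$x_h(q)=(-s_q,0,s_q^2),\qquad y_h(z)=\Pi(0,t_z),\qquad e_h=\Pi(0,t_*)+(0,0,h).$$

The unit ball contains the coordinate unit vectors, and $e_h\notin\mathcal L$. This gives the size conditions of (D4).

We have $y_h(z)-x_h(q)=\Pi(s_q,t_z)$. Its norm equals $1$ if $z\in H_q$ and exceeds $1$ otherwise. The vector $e_h-x_h(q)=\Pi(s_q,t_*)+(0,0,h)$ lies outside $\mathcal L$, so its norm exceeds $1$, and this norm tends to $1$ as $h\to0$. Hence (9) has the required sign for small $h$.

## REFERENCES

1. E. A. PATRICK AND F. P. FISCHER, III, A generalized k-nearest neighbor rule, *Information and Control* **16** (1970), 128–152.
2. T. HASTIE, R. TIBSHIRANI, AND J. FRIEDMAN, "The Elements of Statistical Learning," 2nd ed., Chap. 2, Springer, New York, 2009.
3. L. XUE AND S. KPOTUFE, Achieving the time of 1-NN, but the accuracy of k-NN, *Proc. AISTATS*, 2018.
4. L. GYÖRFI AND R. WEISS, Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces, *J. Mach. Learn. Res.* **22** (2021).
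5. O. KEREM AND R. WEISS, On error and compression rates for prototype rules, arXiv:2206.08014.
6. A. GONG, K. CHOI, AND R. DWIVEDI, Supervised kernel thinning, *Proc. NeurIPS*, 2024; arXiv:2410.13749.
7. P. E. HART, The condensed nearest neighbor rule, *IEEE Trans.* **IT-14** (1968), 515–516.
8. L.-A. GOTTLIEB, A. KONTOROVICH, AND P. NISNEVITCH, Near-optimal sample compression for nearest neighbors, arXiv:1404.3368.
9. A. FLORES-VELAZCO AND D. M. MOUNT, Coresets for the nearest-neighbor rule, arXiv:2002.06650.
10. S. HAR-PELED AND N. KUMAR, Down the rabbit hole: Robust proximity search and density estimation in sublinear space, *SIAM J. Comput.* **43** (2014), 1486–1511.
11. J. MATOUŠEK, E. WELZL, AND L. WERNISCH, Discrepancy and approximations for bounded VC-dimension, *Combinatorica* **13** (1993), 455–466.
12. R. ALEXANDER, Geometric methods in the study of irregularities of distribution, *Combinatorica* **10** (1990), 115–136.
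13. J. MATOUŠEK, "Geometric Discrepancy," Springer, Berlin, 1999.
14. S. HAR-PELED AND M. SHARIR, Relative $(p,\varepsilon)$-approximations in geometry, *Discrete Comput. Geom.* **45** (2011), 462–496.
15. E. EZRA, A size-sensitive discrepancy bound for set systems of bounded primal shatter dimension, *SIAM J. Comput.* **45** (2016), 84–101.
16. Z. WEI AND K. YI, The space complexity of 2-dimensional approximate range counting, arXiv:1207.4382.
17. Y. LI, H. LIN, AND D. P. WOODRUFF, The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines, arXiv:2211.07132.
18. S. BASU, Combinatorial complexity in o-minimal geometry, *Proc. London Math. Soc.* **100** (2010), 405–428.
19. B. CHAZELLE AND E. WELZL, Quasi-optimal range searching in spaces of finite VC-dimension, *Discrete Comput. Geom.* **4** (1989), 467–489.
20. A. NIKOLOV, Tighter bounds for the discrepancy of boxes and polytopes, *Mathematika* **63** (2017), 1091–1113.
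21. K. BALL, Cube slicing in $\mathbb R^n$, *Proc. Amer. Math. Soc.* **97** (1986), 465–473.
22. S. BOUCHERON, G. LUGOSI, AND P. MASSART, "Concentration Inequalities," Chaps. 2 and 5, Oxford University Press, 2013.
23. C. J. STONE, Consistent nonparametric regression, *Ann. Statist.* **5** (1977), 595–620.
24. D. HAUSSLER, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* **69** (1995), 217–232.
25. M. NASZÓDI AND S. TASCHUK, On the transversal number and VC-dimension of families of positive homothets of a convex body, *Discrete Math.* **310** (2010), 77–82.
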